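\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,dsfont}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\indic}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\VIB}{\widehat{V}^{\pi}_{\mathrm{DM\mbox{-}IB}}}
\newcommand{\rIB}{\widehat{r}_{\mathrm{IB}}}
\newcommand{\Bias}{\mathrm{Bias}_n}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf Off-Policy Evaluation with Information Borrowing:\\
A Short Proof of Asymptotic Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the direct method with information borrowing (DM-IB), an off-policy evaluation estimator for contextual bandits that corrects a linear reward model by a kernel average of its residuals. The main theorem of Dasgupta et al.\ (2021) asserts that its bias vanishes as the bandwidth tends to zero. Their argument treats scalar, uniformly distributed contexts and actions, and divides each of three convolutions into nine integrals. We give a one-page proof that evaluates no kernel integral. It rests on a pointwise bound for the weight of a distant sample, and it applies in every dimension, to continuous and to finite action spaces. The proof uses the classical tail condition on the kernel, which follows from the original assumptions whenever the kernel decreases with distance. We also show that some such condition is necessary: under the moment conditions alone, the theorem is false.
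\end{abstract}

\section{Introduction}

Many systems for recommendation, advertising and treatment assignment are modeled as contextual bandits. Trying out a new policy in such a system can be costly, so one would like to estimate its expected reward from data that an earlier policy has already logged. This is the off-policy evaluation (OPE) problem.

The classical estimators fall into three families. $(i)$ The \textit{direct method} (DM) averages a fitted reward model under the target policy, and is biased if the model is misspecified. $(ii)$ \textit{Inverse propensity scoring} \citep{ht} reweights the logged rewards, trading bias for variance. $(iii)$ \textit{Doubly robust} estimators \citep{dudik} combine the two. \citet{dasgupta} proposed to remove the bias of the first family by adding a local average of residuals to a least squares fit, with a bandwidth that depends on the importance weights. Their main theorem (Theorem~1 there) says that the resulting DM-IB estimator is asymptotically unbiased. They also give a mean squared error bound for a switching estimator, which is a separate result that we do not revisit.

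Several lines of work are close to this theorem. Correcting a parametric fit by smoothing is known as parametrically guided regression \citep{martins,fan}. For local averaging, \citet{stone} gave general consistency conditions, and \citet{greblicki} proved distribution-free consistency of kernel regression with a common bandwidth. \citet{berry} derived expansions for kernels whose bandwidth depends on both arguments. In OPE, \citet{spear} recently proved consistency of a kernel-normalized importance sampling estimator by empirical process methods. These works concern other estimators, and the only earlier argument for DM-IB that we know is the original one.

In this work, we make two contributions.

First, we give a short and self-contained proof of the theorem. Two of its ingredients are classical. The separation of a local average into near and distant samples is as in \citet{stone}. The bound for a distant sample comes from the proof of Bochner's lemma in \citet[Theorem~1A]{parzen}. Our observation is that this bound needs only an \emph{upper} bound on the bandwidth. The dependence on the importance weights, which is the difficulty in the original proof, therefore drops out.

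Second, we settle a point about the hypotheses. The theorem as printed restricts the tail of the kernel only through integrals, and we show by an example that it is false in that form. We therefore state a tail condition explicitly. It is automatic for the kernels that the method is designed for, namely those that give more weight to closer samples.

\section{Preliminaries}
\label{sec:prelim}

Let $\cZ=\mathcal X\times\mathcal A\subset\mathbb R^d\times\mathbb R$ be the set of context-action pairs $z=(x,a)$. The data are i.i.d.\ triples $(x_j,a_j,r_j)$, $1\le j\le n$, where $x_j\sim\nu_C$ and $a_j$ is drawn from the logging policy $\mu(\cdot\mid x_j)$. Write $z_j=(x_j,a_j)$, $Z=[z_1,\dots,z_n]^\top$ and $r(z)=\E[r_1\mid z_1=z]$. A target policy $\pi$ has importance weight $w(z)=\pi(a\mid x)/\mu(a\mid x)$ and value
\[
V^\pi=\E\int r(x_1,a)\,\pi(da\mid x_1).
\]
Integrals over $a$ are sums when $\mathcal A$ is finite. All norms are Euclidean.

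\emph{Kernel:} Given a bandwidth $h_n>0$, an exponent $q>0$ and a measurable function $L$ on $\mathbb R^{d+1}$, put
\begin{equation}
\label{eq:kernel}
k_n(z,z')=\frac1{b^{q}}\,L\Big(\frac{z-z'}{b}\Big),\quad\text{where } b=h_n\sqrt{w(z)w(z')},
\qquad S_n(z)=\sum_{j=1}^n k_n(z,z_j).
\end{equation}
This notation covers all three kernels in \citet{dasgupta}. Their general definition, Eq.~(8), has $q=1$ and $L(u)=K(\|u\|)$ for an even function $K$ on $\mathbb R$. Their Eq.~(9) takes $K$ Gaussian and multiplies by $\indic\{u_{d+1}=0\}$. Their proof has $d=1$, $q=2$ and $L(u)=K(u_1)K(u_2)$.

\emph{DM-IB Estimator:} Let $\widehat\theta$ be the least squares or ridge coefficient for the regression of $r_j$ on $z_j$, and let $\Sigma_{\mathbf r}=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The information borrowing reward model is
\begin{equation}
\label{eq:rib}
\rIB(z)=z^\top\widehat\theta+\sum_{j=1}^n p_j(z)\,(r_j-z_j^\top\widehat\theta),
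\qquad
p_j(z)=\frac{\sigma_j^{-2}k_n(z,z_j)}{\sum_{l}\sigma_l^{-2}k_n(z,z_l)},
\end{equation}
with $p_j(z)=0$ if $S_n(z)=0$. The estimator and its bias given the design are
\begin{equation}
\label{eq:vib}
\VIB=\frac1n\sum_{i=1}^n\int\rIB(x_i,a)\,\pi(da\mid x_i),
\qquad
\Bias=\E\big[\VIB\mid Z\big]-V^\pi .
\end{equation}

\section{Our Approach}

\subsection{Bounding the Weight of Distant Samples}

Let $\bar\theta=\E[\widehat\theta\mid Z]$, and let $g(z)=r(z)-z^\top\bar\theta$ be the error of the mean linear fit. The weights $p_j$ depend on the data only through $Z$, so \eqref{eq:rib} gives
\begin{equation}
\label{eq:en}
e_n(z):=\E[\rIB(z)\mid Z]-r(z)=\sum_{j=1}^n p_j(z)\,g(z_j)-g(z).
\end{equation}
Since the weights sum to one and $g$ is continuous, it does not matter how weight is shared among the samples near $z$. We only need the distant samples to have small total weight. Each of them has kernel value $o(1)$, while the normalizing sum $S_n(z)$ is of order $n$ by one of the original assumptions. No limit of a convolution has to be computed.

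\subsection{Evaluating at the Logged Contexts}

The assumption on $S_n(z)$ concerns a fixed point $z$, whereas \eqref{eq:vib} uses the points $(x_i,a)$, which depend on the sample. Deleting the $i$th term of $S_n$ restores independence and can only decrease the sum. A one-line inequality shows that the remaining sum is still large.

\section{Analysis}

\subsection{Main Results}

We number the assumptions as in \citet{dasgupta}, and explain after each how it relates to the original.

\begin{assumption}
\label{as:reward}
(i) The function $r$ is continuous and $|r|\le R_{\max}$.
(ii) $0<w\le w_{\max}$.
(iii) The set $\cZ$ is bounded.
\end{assumption}

We omit the original requirements that $w$ and the context and reward distributions be continuous. The bounds on $r$ and $\cZ$ are implicit in the original, which introduces $R_{\max}$ in its Section~3.3 and argues on the unit square. Some restriction on $\cZ$ is needed even to define \eqref{eq:vib}, because $z^\top\widehat\theta$ need not be integrable when $\pi(\cdot\mid x)$ has no mean.

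\begin{assumption}
\label{as:kernel}
(i) $L\ge0$. (ii) $\|u\|^qL(u)\to0$ as $\|u\|\to\infty$.
\end{assumption}

The original assumption is that $\int K=1$, $\int tK(t)\,dt=0$ and $\int t^2K(t)\,dt<\infty$. We read this as saying that $K$ is a probability density, and we do not treat signed kernels. If $K$ is nonincreasing on $[0,\infty)$, the original assumption implies ours for all three kernels in Section~\ref{sec:prelim}. Indeed,
\[
t^3K(t)\le8\int_{t/2}^\infty s^2K(s)\,ds\to0,
\qquad
\|u\|^2K(u_1)K(u_2)\le2K(0)\,t^2K(t)\ \text{ for } t=\max_i|u_i|.
\]
Part (ii) also holds for every compactly supported kernel.

\begin{assumption}
\label{as:ls}
There is a constant $B$ such that $\PP(\|\bar\theta\|\le B)\to1$.
\end{assumption}

This follows from the original assumption that $\|\widehat\theta\|$ is bounded by a constant.

\begin{assumption}
\label{as:sum}
(i) There is $c>0$ such that $\PP(S_n(z)<2cn)\to0$ for every $z\in\cZ$.
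(ii) The $\sigma_j^2$ are positive constants, with $\sigma_j^2/\sigma_l^2\le\kappa$ for some fixed $\kappa$ and all $j,l$.
\end{assumption}

The original assumption $S_n(z)=n(1+o(1))$ gives (i) with $c=1/4$, even if the $o(1)$ is only pointwise in $z$ and in probability. The original proof cancels $\Sigma_{\mathbf r}$ from the weights, which is the case $\kappa=1$ of (ii).

\begin{theorem}[Asymptotic unbiasedness of DM-IB]
\label{thm:bias}
Under Assumptions \ref{as:reward}--\ref{as:sum}, if $h_n\to0$, then $\Bias\to0$ in probability. If $\|\bar\theta\|\le B$ almost surely for all $n$, then also $\E|\Bias|\to0$, and hence $\E[\VIB]\to V^\pi$.
\end{theorem}

The proof is in Appendix~\ref{app:bias}. Remark~\ref{rem:square}, which follows it, explains how the tail condition can be avoided in the special setting of the original proof. In general it cannot be left out, as our second result shows. This result plays no part in the proof of Theorem~\ref{thm:bias}.

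\begin{theorem}[Moment conditions do not suffice]
\label{thm:example}
Let $d=q=1$ and $L(u)=K(\|u\|)$. There are an even probability density $K$ with finite variance, bandwidths $h_n\to0$, and a bandit problem with $V^\pi>0$, such that:
\begin{enumerate}
\item[(a)] the $z_j$ are uniform on a bounded open set $\cZ$, the functions $r$ and $w>0$ are bounded and continuous, the rewards have conditional densities, and $\Sigma_{\mathbf r}$ is a multiple of the identity;
\item[(b)] $\widehat\theta\to0$ and $\bar\theta\to0$ almost surely, and $S_n(z)/n\to1$ almost surely for every $z\in\cZ$;
\item[(c)] $\E[\VIB\mid Z]\to-V^\pi$ in probability.
\end{enumerate}
\end{theorem}

The distinction between moments and pointwise decay of a kernel is known in density estimation; see \citet{skorski}. In our example, the kernel has thin spikes far from the origin, and the variable bandwidth focuses them on a distant action whose mean reward has the opposite sign.

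\subsection{Comparing the Two Proofs}

\citet{dasgupta} expand the conditional mean of $\rIB(z)$ into kernel averages of the contexts, the actions and the rewards. They write the expectation of each average as nine double integrals, and find the limits by a change of variables that uses the uniform design and the continuity of $w$. Completing that route would require three further arguments: a justification of the limits in the outer regions, a passage from convergence of means to convergence in probability, and a passage from a fixed point to the logged contexts.

In our proof, the single average \eqref{eq:en} replaces the three, and the pointwise inequality \eqref{eq:far} replaces all the integrals. This inequality is deterministic, so the first two arguments are unnecessary. The third is inequality \eqref{eq:loo}. The only limit theorem used is bounded convergence.

\section{Conclusions}

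We have shown that the asymptotic unbiasedness of DM-IB follows from two facts: each distant sample has a vanishing kernel value, and the normalizing sum is large. The argument uses nothing about the geometric mean in \eqref{eq:kernel} beyond the bound $b\le h_nw_{\max}$. It therefore applies to any deterministic bandwidth rule $b_n(z,z')$ that tends to zero uniformly. Bandwidths selected using the observed rewards are not covered here or by the original theorem, and would be a natural next case to study.

\begin{thebibliography}{99}

\bibitem[Berry and Harlim(2016)]{berry}
T.~Berry and J.~Harlim. Variable bandwidth diffusion kernels. \emph{Applied and Computational Harmonic Analysis}, 40(1):68--96, 2016.

\bibitem[Dasgupta et~al.(2021)]{dasgupta}
S.~Dasgupta, Y.~Niu, K.~Panaganti, D.~Kalathil, D.~Pati, and B.~Mallick. Off-policy evaluation using information borrowing and context-based switching. arXiv:2112.09865, 2021.

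\bibitem[Dud\'ik et~al.(2011)]{dudik}
M.~Dud\'ik, J.~Langford, and L.~Li. Doubly robust policy evaluation and learning. In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Fan et~al.(2009)]{fan}
J.~Fan, Y.~Wu, and Y.~Feng. Local quasi-likelihood with a parametric guide. \emph{Annals of Statistics}, 37(6B):4153--4183, 2009.

\bibitem[Greblicki et~al.(1984)]{greblicki}
W.~Greblicki, A.~Krzy\.zak, and M.~Pawlak. Distribution-free pointwise consistency of kernel regression estimate. \emph{Annals of Statistics}, 12(4):1570--1575, 1984.

\bibitem[Horvitz and Thompson(1952)]{ht}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47(260):663--685, 1952.

\bibitem[Martins-Filho et~al.(2008)]{martins}
C.~Martins-Filho, S.~Mishra, and A.~Ullah. A class of improved parametrically guided nonparametric regression estimators. \emph{Econometric Reviews}, 27(4--6):542--573, 2008.

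\bibitem[Milnor(1963)]{milnor}
J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem[Parzen(1962)]{parzen}
E.~Parzen. On estimation of a probability density function and mode. \emph{Annals of Mathematical Statistics}, 33(3):1065--1076, 1962.

\bibitem[Skorski(2019)]{skorski}
M.~Skorski. Kernel density estimation bias under minimal assumptions. arXiv:1901.00331, 2019.

\bibitem[Spear et~al.(2026)]{spear}
J.~Spear, M.~Komorowski, R.~Pope, and E.~E.~M. Moodie. Kernel weighted importance sampling for off-policy evaluation in contextual bandits. arXiv:2607.15067, 2026.

\bibitem[Stone(1977)]{stone}
C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5(4):595--620, 1977.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:bias}}
\label{app:bias}

The event $\{\|\bar\theta\|>B\}$ depends only on $Z$ and has vanishing probability. After replacing $\widehat\theta$ by $0$ on this event, it suffices to prove the second assertion. Thus $\|\bar\theta\|\le B$, and
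\[
|g|\le M:=R_{\max}+B\sup_{z\in\cZ}\|z\|,\qquad |e_n|\le2M.
\]

\textbf{Main idea of the proof:} We bound the kernel at distant samples, deduce a bound on the bias, and check that the normalizing sum is rarely small. Fix $\delta>0$.

\medskip
\textbf{(i). Distant samples.} Let $\|z-z'\|\ge\delta$ and put $u=(z-z')/b$. Since $b\le h_nw_{\max}$, Assumption~\ref{as:kernel} gives
\begin{equation}
\label{eq:far}
k_n(z,z')=\frac{\|u\|^qL(u)}{\|z-z'\|^q}
\le\delta^{-q}\sup_{\|v\|\ge\delta/(h_nw_{\max})}\|v\|^qL(v)=:\eta_n\longrightarrow0 .
\end{equation}
Hence $T_n(z):=\sum_jk_n(z,z_j)\indic\{\|z_j-z\|\ge\delta\}\le n\eta_n$, for every $z$ and every sample.

\medskip
\textbf{(ii). The bias.} Let $\omega_\delta(z)=\sup\{|r(z')-r(z)|:z'\in\cZ,\ \|z'-z\|<\delta\}$. If $S_n(z)\ge cn$, the weights sum to one and satisfy $0\le p_j(z)\le\kappa k_n(z,z_j)/(cn)$. Also, $|g(z_j)-g(z)|$ is at most $\omega_\delta(z)+B\delta$ when $\|z_j-z\|<\delta$, and at most $2M$ otherwise. So \eqref{eq:en} gives, for every $z$,
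\begin{equation}
\label{eq:pointwise}
|e_n(z)|\le\omega_\delta(z)+B\delta+\frac{2M\kappa}{cn}\,T_n(z)+2M\,\indic\{S_n(z)<cn\}.
\end{equation}
By \eqref{eq:vib},
\[
\Bias=\frac1n\sum_{i=1}^n\int e_n(x_i,a)\,\pi(da\mid x_i)
+\Big[\frac1n\sum_{i=1}^n\int r(x_i,a)\,\pi(da\mid x_i)-V^\pi\Big].
\]
The bracket has mean zero and variance at most $R_{\max}^2/n$. Given the data, draw $\widetilde a\sim\pi(\cdot\mid x_1)$ and put $\widetilde z=(x_1,\widetilde a)$. The right side of \eqref{eq:pointwise} is symmetric in $z_1,\dots,z_n$, so
\begin{equation}
\label{eq:total}
\E|\Bias|\le\E\,\omega_\delta(\widetilde z)+B\delta+\frac{2M\kappa}{cn}\,\E\,T_n(\widetilde z)
+2M\,\PP\big(S_n(\widetilde z)<cn\big)+\frac{R_{\max}}{\sqrt n}.
\end{equation}

\textbf{(iii). The normalizing sum.} For $n\ge2$, let $S_n'(z)=\sum_{j\ge2}k_n(z,z_j)$. For fixed $z$, the omitted term $k_n(z,z_1)$ is independent of $S_n'(z)$ and has the same law as $k_n(z,z_2)\le S_n'(z)$. Therefore, by Assumption~\ref{as:sum},
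\begin{equation}
\label{eq:loo}
\PP\big(S_n'(z)<cn\big)^2
\le\PP\big(k_n(z,z_1)<cn\big)\,\PP\big(S_n'(z)<cn\big)
\le\PP\big(S_n(z)<2cn\big)\longrightarrow0 .
\end{equation}
The point $\widetilde z$ is independent of $z_2,\dots,z_n$, and its law does not depend on $n$. Bounded convergence gives $\PP(S_n(\widetilde z)<cn)\le\PP(S_n'(\widetilde z)<cn)\to0$.

\medskip
By (i) and (iii), the last three terms of \eqref{eq:total} tend to zero. Thus
\[
\limsup_{n\to\infty}\E|\Bias|\le\E\,\omega_\delta(\widetilde z)+B\delta .
\]
As $r$ is bounded and continuous, the right side tends to zero with $\delta$, again by bounded convergence. \qed

\begin{remark}
\label{rem:square}
\normalfont
Consider the setting of the original proof: the $z_j$ are uniform on $(0,1)^2$, $w$ is continuous, $q=2$, and $L(u)=K(u_1)K(u_2)$ for a probability density $K$. That proof takes limits inside $K$, and it moves the factor $S_n/n=1+o(1)$ through expectations. Suppose accordingly that $K$ is continuous almost everywhere and that $\E S_n(\widetilde z)/n\to1$. Then Assumption~\ref{as:kernel}(ii) can be omitted. Indeed,
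\[
\E\big[S_n(\widetilde z)-T_n(\widetilde z)\big]\ge(n-1)\,\E\int_{\cZ}k_n(\widetilde z,z')\,\indic\{\|z'-\widetilde z\|<\delta\}\,dz'.
\]
After the substitution $z'=\widetilde z-h_nu$, the integrand tends almost everywhere to the probability density $w(\widetilde z)^{-2}L(u/w(\widetilde z))$. By Fatou's lemma, the right side is at least $n(1-o(1))$. Hence $\E T_n(\widetilde z)/n\to0$, which is all that was needed from step (i).
\end{remark}

\section{Proof of Theorem \ref{thm:example}}

Let $\mathcal X=(0,1)$ and $\mathcal A=(-1,0)\cup(0,1)$, with $\nu_C$ and $\mu$ uniform. Put
\[
w(z)=\gamma e^{2|a|},\qquad\gamma=\frac2{e^2-1},\qquad r(z)=|a|-\frac12,
\]
and let $r_j-r(z_j)$ be uniform on $(-1,1)$ and independent of $z_j$. Then $\pi=w\mu$ is a policy, $V^\pi=\gamma/2$, and (a) holds. Since $\E[z_1r(z_1)]=0$ and $\E[z_1z_1^\top]=I/3$, the strong law gives $\widehat\theta\to0$ and $\bar\theta\to0$. This is true for ordinary least squares. It is also true for ridge regression with penalty $n$, for which $\|\widehat\theta\|\le\|\sum_jz_jr_j\|/n\le3$ for every sample.

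\textbf{Main idea of the proof:} For $z=(x,a)$, let $z^*=(x,a-\operatorname{sign}a)$, so that $r(z^*)=-r(z)$. We find a saddle point of the rescaled distance from $z$ at $z^*$, and we choose $K$ so that the weights concentrate there.

Fix $z$, with $a>0$ by symmetry, and a bounded continuous function $\psi$ on $\cZ$. With $t=\gamma h_n$,
\begin{equation}
\label{eq:mean}
\E[k_n(z,z_1)\psi(z_1)]=\frac1t\int K\Big(\frac\rho t\Big)\psi\,d\lambda,
\end{equation}
where $\rho(z')=\|z-z'\|e^{-a-|a'|}\le3$ and $d\lambda=\frac12e^{-a-|a'|}\,dz'$.

\medskip
\textbf{(i). The saddle point.} On the half $a'\le0$ of the closure of $\cZ$, use the coordinates $u=x'-x$ and $v=a-a'>0$. Then
\[
\rho=\sqrt{u^2+v^2}\,e^{-v},\qquad d\lambda=\tfrac12e^{-v}\,du\,dv .
\]
The only critical point is $(u,v)=(0,1)$, which is the interior point $z^*$. There $\rho=e^{-1}$ and the Hessian is $e^{-1}\mathrm{diag}(1,-1)$. On the half $a'\ge0$, we have $\rho=\sqrt{u^2+s^2}\,e^{-2a-s}$ with $s=a'-a<1$. This is smooth away from $z$, and a critical point would require $(u,s)=(0,1)$, so there is none.

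It follows by compactness that the part of the band $\{|\rho-e^{-1}|<\varepsilon\}$ outside any fixed neighborhood of $z^*$ has measure $O(\varepsilon)$. The Morse lemma \citep[Lemma~2.2]{milnor} says that near a nondegenerate saddle point, a smooth function of two variables equals its critical value plus $\alpha\beta$ in suitable smooth coordinates $(\alpha,\beta)$. For $\varepsilon<\ell^2$, the set $\{|\alpha\beta|<\varepsilon\}\cap[-\ell,\ell]^2$ has area $4\varepsilon(1+\log(\ell^2/\varepsilon))$. Letting $\varepsilon\to0$ and then $\ell\to0$, we obtain
\begin{equation}
\label{eq:band}
\lim_{\varepsilon\to0}\frac1{\varepsilon\log(1/\varepsilon)}\int_{\{|\rho-e^{-1}|<\varepsilon\}}\psi\,d\lambda=C\psi(z^*)
\end{equation}
for some $C>0$. The constant $C$ does not depend on $z$, because the formulas for $\rho$ and $\lambda$ in the coordinates $(u,v)$ do not.

\medskip
\textbf{(ii). The kernel.} For $m\ge10$, let $t_m=1/m!$, $\varepsilon_m=\exp(-t_m^{-3})$, and
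\[
K_m(y)=\frac{t_m}{C\varepsilon_m\log(1/\varepsilon_m)}\,\indic\big\{\big|t_m|y|-e^{-1}\big|<\varepsilon_m\big\}.
\]
Then $K_m$ is supported in $\{|y|\le1/t_m\}$, with $\int K_m=4t_m^3/C$ and $\int y^2K_m(y)\,dy\le4t_m/C$. Choose $m_0\ge10$ with $\sum_{m\ge m_0}\int K_m<1$. Put $K=K_0+\sum_{m\ge m_0}K_m$, where $K_0$ is the multiple of $\indic_{[-1,1]}$ that makes $\int K=1$. This is an even probability density with finite variance.

Take $t=t_m$ in \eqref{eq:mean} and let $m\to\infty$. The contribution of $K_m$ tends to $\psi(z^*)$, by \eqref{eq:band}. The terms $K_l$ with $l>m$ contribute nothing, since they require $\rho>(m+1)/3>3$. The remaining terms require $\rho\le1/m$, and so involve only a shrinking neighborhood of $z$. In polar coordinates $(R,\phi)$ about $z$, we have $\rho=Re^{-2a-R\sin\phi}$, and both $\rho/R$ and $\partial\rho/\partial R$ are bounded away from zero for small $R$. The image of $\lambda$ under $\rho$ therefore has density $O(y)$ at small $y>0$, and these terms contribute
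\[
O\Big(t_m^{-1}\int_0^\infty K(y/t_m)\,y\,dy\Big)=O(t_m).
\]
Hence \eqref{eq:mean} tends to $\psi(z^*)$ along $t=t_m$.

\medskip
\textbf{(iii). The bandwidth.} For each fixed $m$, the kernel \eqref{eq:kernel} with bandwidth $t_m/\gamma$ is bounded on $\cZ\times\cZ$, since only finitely many $K_l$ enter. Set $h_n=t_{m(n)}/\gamma$, where $m(n)\to\infty$ so slowly that $\sup k_n\le n^{1/4}$ for large $n$. Hoeffding's inequality and the Borel--Cantelli lemma give, for every $z$,
\begin{equation}
\label{eq:limit}
\frac1n\sum_{j=1}^nk_n(z,z_j)\psi(z_j)\longrightarrow\psi(z^*)\quad\text{almost surely.}
\end{equation}
Taking $\psi=1$ completes (b).

The term $j=1$ contributes $O(n^{-3/4})$ to \eqref{eq:limit}, uniformly in $z$. By Fubini's theorem, \eqref{eq:limit} thus also holds at the random point $\widetilde z$ of Appendix~\ref{app:bias}. Taking $\psi=r$ and $\psi=1$, we get
\[
\sum_{j=1}^np_j(\widetilde z)\,r(z_j)+r(\widetilde z)\longrightarrow0
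\]
almost surely, and in mean because the left side is bounded. By the symmetry of the sample and the law of large numbers,
\[
\frac1n\sum_{i=1}^n\int\sum_{j=1}^np_j(x_i,a)\,r(z_j)\,\pi(da\mid x_i)\longrightarrow-V^\pi\quad\text{in probability.}
\]
The left side differs from $\E[\VIB\mid Z]$ by at most $2\sqrt2\,\|\bar\theta\|$, which tends to zero. This proves (c). \qed

\end{document}
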